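# Residues of Cyclic Data and Branched Transport in Second Order Variational Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase images such as SAR interferograms contain points around which the phase winds. On a pixel grid these points appear as residues, and they obstruct unwrapping. Bergmann, Laus, Steidl and Weinmann denoise such images by penalizing absolute cyclic differences of first and second order. We ask which singularities survive this denoising, and where the restored image pays for those that do not.

We answer the question for global minimizers on $N\times N$ grids as $N\to\infty$. We assume that the true phase is smooth apart from finitely many vortices, that the noise is independent wrapped Gaussian, and that both pure second differences have positive weights. The smoothing length is $o(N)$, but at least of order $N/\log N$. Then the minimizers almost surely solve a branched transport problem in the limit. Along subsequences, the restoration error concentrates on an optimal Gilbert–Steiner network joining the cancelled singularities to each other or to the boundary. An edge carrying $m$ units of charge costs $am+b\sqrt m$ per unit length, with explicit direction dependent coefficients. At the critical length $N/\log N$, a singularity can instead be kept at an explicit price.

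## 1 Introduction

Bergmann, Laus, Steidl and Weinmann [7] restore an $\mathbb S^1$-valued image $g$ by minimizing

$$\frac12\sum_{i,j}d(g_{i,j},x_{i,j})^2+\ell\,\mathrm{TV}_1(x)+\ell^2\,\mathrm{TV}_2(x).$$

Here $d$ is the arc length distance, and $\mathrm{TV}_1$, $\mathrm{TV}_2$ are weighted sums of absolute cyclic differences of first and second order. We have factored a smoothing length $\ell$ out of the weights. The model was later extended to inpainting and to other manifolds, see [3, 8] and the survey [19]. The convergence analysis in [7] unwraps the image to the real line, so it concerns data without residues. Interferograms do have residues, and unwrapping algorithms join them by cuts [18], for instance by a flow of minimal linear cost [11].

In this paper we determine what the denoising model itself does to them. To cancel vortices, the restored image must insert spurious fringes between them. A band of width $b$ containing $m$ fringes has a data error proportional to $b$, whatever $m$ is, and a second order variation proportional to $m/b$. The best band therefore costs a multiple of $\sqrt m$, so fringes gain by travelling together.

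Theorem 4.6 makes this precise. Let the true phase be smooth except for finitely many vortices, with charge distribution $\mu_f$, and let it be corrupted by wrapped Gaussian noise. Let $\ell=\varepsilon N$ with $\varepsilon\to0$ and $\varepsilon\log N\to p\in(0,\infty]$, and let both pure second differences have positive weights. Then the residues and the error of global minimizers converge, along subsequences, to a solution of

$$\min\Big\{p\kappa\,|\mu|(\Omega)+\int_\Gamma\big(2\pi m\,|\nu|_\alpha+\sigma\sqrt m\,\psi(\nu)\big)\,d\mathcal H^1:\ \operatorname{div}T=\mu_f-\mu\Big\}.$$

The measure $\mu$ describes the surviving residues, and $T$ is a network with support $\Gamma$, normal $\nu$ and multiplicity $m$. All coefficients are given in Section 2. For $p=\infty$ this is a transport problem of Gilbert's type [16]. The mixed difference may have weight zero, as in the best synthetic image restoration in [7].

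The closest results we know are due to Bellettini, Marziani and Scala [5, 6]. They obtain Steiner type problems and transport problems with bounded concave cost from Ambrosio–Tortorelli functionals for circle-valued maps. There an auxiliary phase field generates the line energy, and the function space excludes vortices. Here there is no auxiliary field, the cost is unbounded, and the minimizer decides which vortices to keep. Vortices coupled to line energies occur for first order quadratic models in [4, 17]. Branched transport has been approximated by functionals designed for that purpose [22], and derived from three-dimensional superconductivity [10]. Quadratic second order perturbations of double-well energies are treated in [9, 15], and square root jump energies arise from second order perturbations in [1]. We know of no earlier derivation of branched transport from a denoising model.

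Our proofs borrow the Modica–Mortola inequality [21] and the summation over annuli of Jerrard and Sandier [20, 23], which was adapted to dislocations in [13]. The test field of Lemma 3.3 is modelled on the logarithmic counterexamples to $L^\infty$ estimates for mixed derivatives, cf. [12]. Calibrations for quadratic anisotropic vortex energies are constructed in [24].

Section 2 introduces the model and the limit problem. Section 3 contains the estimates for real-valued functions and vector fields. In Section 4 we transfer them to cyclic data and prove the main theorem. Two examples follow in Section 5, and Section 6 concludes.

## 2 Residues of $\mathbb S^1$-valued data and networks

Let $\mathbb S^1=\mathbb R/2\pi\mathbb Z$. We write $(t)_{2\pi}$ for the representative of $t$ in $[-\pi,\pi)$ and set $\|t\|:=|(t)_{2\pi}|$. Let $\Omega:=(0,1)^2$, $h:=1/N$ and $L:=\log N$. The pixel $(i,j)$, $0\le i,j\le N$, is placed at $h(i,j)$, and $D_1,D_2$ are the forward differences. By [7, Proposition 2.5], the absolute cyclic differences in the model are the ordinary ones measured by $\|\cdot\|$. Thus

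$$\mathrm{TV}_1(x)=\sum_{k=1}^2\alpha_k\sum\|D_kx\|,\qquad \mathrm{TV}_2(x)=\sum_{k=1}^2\beta_k\sum\|D_k^2x\|+\gamma\sum\|D_1D_2x\|,$$

where unlabelled sums run over the grid. We assume the following throughout.

- **(A1)** The weights $\alpha_1,\alpha_2,\gamma\ge0$ and $\beta_1,\beta_2>0$ are fixed.
- **(A2)** The true phase is $f\in C^2(\overline\Omega\setminus S_f;\mathbb S^1)$, where $S_f\subset\Omega$ is finite and $|\nabla^kf|\le C\operatorname{dist}(\cdot,S_f)^{-k}$ near $S_f$ for $k=1,2$. Pixels in $S_f$ get arbitrary values.
- **(A3)** The noise values $\eta_{i,j}$ are independent centered wrapped Gaussians with a fixed variance, possibly zero.
- **(A4)** $\varepsilon=\varepsilon_N\to0$ and $\varepsilon L\to p\in(0,\infty]$. In particular $1/\varepsilon\le CL$.

Constants $C$ are independent of $N$, which is always large. We study the global minimizers of

$$J_N(x):=\frac12\sum\|x-f-\eta\|^2+\varepsilon N\,\mathrm{TV}_1(x)+(\varepsilon N)^2\,\mathrm{TV}_2(x).$$

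A *charge distribution* is a finite integer combination of Dirac measures in $\Omega$. That of $f$ is $\mu_f:=\sum_{a\in S_f}\deg(f,a)\delta_a$. For an image $x$, the wrapped differences $v_k:=(D_kx)_{2\pi}$ define a function $v$ on the edges of the grid. The *residues* of $x$ form the charge distribution

$$\mu(x):=\frac1{2\pi}\sum_{\text{cells}}(D_1v_2-D_2v_1)\,\delta_{\text{center of the cell}}.$$

We use the flat norm $\|\rho\|_\flat:=\sup\{\langle\rho,\chi\rangle:\chi\in C_c^\infty(\Omega),\ |\nabla\chi|\le1\}$.

The expected cost of an error $t$ in the data term, and its mean over a period, are

$$W(t):=\tfrac12\mathbb E\big(\|t-\eta\|^2-\|\eta\|^2\big),\qquad \overline W=\tfrac12\big(\tfrac{\pi^2}3-\mathbb E\|\eta\|^2\big).$$

The function $W$ is Lipschitz, vanishes on $2\pi\mathbb Z$ and is positive elsewhere. Without noise, $W(t)=\frac12\|t\|^2$. With noise, the density $g_\eta(s)$ decreases strictly in $\|s\|$, and positivity follows from

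$$4W(t)=\int_{\mathbb S^1}\big(\|t-s\|^2-\|s\|^2\big)\big(g_\eta(s)-g_\eta(t-s)\big)\,ds.$$

Let $\beta:=\sqrt{\beta_1\beta_2}$ and $\gamma_*:=\min\{\gamma,2\beta\}$, and let $w\ge0$ solve $we^w=\gamma/\beta$. We set

$$\sigma:=4\sqrt{\pi\overline W},\qquad\kappa:=2\pi\beta e^w,$$

$$|\nu|_\alpha:=\alpha_1|\nu_1|+\alpha_2|\nu_2|,\qquad\psi(\nu):=\big(\beta_1\nu_1^2+\beta_2\nu_2^2+\gamma_*|\nu_1\nu_2|\big)^{1/2}.$$

A *network* is a vector measure $T=m\,\nu^\perp\mathcal H^1\llcorner\Gamma$. Here $\Gamma\subset\Omega$ is countably rectifiable with unit normal $\nu$, the multiplicity $m:\Gamma\to\{1,2,\dots\}$ is integrable, and $\nu^\perp=(-\nu_2,\nu_1)$. Its cost is

$$\mathcal C(T):=\int_\Gamma c(m,\nu)\,d\mathcal H^1,\qquad c(m,\nu):=2\pi m|\nu|_\alpha+\sigma\sqrt m\,\psi(\nu).$$

Divergences are taken in the open set $\Omega$, so networks may end freely on $\partial\Omega$. A segment from $a$ to $b$ has divergence $\delta_a-\delta_b$. The limit problem is to minimize

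$$\mathcal G(\mu,T):=p\kappa|\mu|(\Omega)+\mathcal C(T)\qquad\text{subject to}\quad\operatorname{div}T=\mu_f-\mu\tag{1}$$

over charge distributions $\mu$ and networks $T$, with $\infty\cdot0=0$.

Let $B(\rho)$ be the infimum of $\mathcal C$ over *polygonal* networks, i.e. finite sums of segments, with divergence $\rho$. General networks do no better.

**Lemma 2.1.** *Let $\rho$ be a charge distribution, $n:=|\rho|(\Omega)$, and $T$ a network with $\operatorname{div}T=\rho$. Then $B(\rho)\le\int_\Gamma c(\min\{m,n\},\nu)\,d\mathcal H^1$.*

*Proof.* By slicing, there are concentric squares $\Omega'\Subset\Omega$, arbitrarily close to $\Omega$, such that $T\llcorner\Omega'$ is an integral current. Every integral 1-current is a countable sum of oriented simple Lipschitz curves, with additivity of the masses and of the boundary masses [14, 4.2.25]. Keep the at most $n$ arcs that have an endpoint at an atom of $\rho$. Their sum $T_1$ has divergence $\rho$ in $\Omega'$. There is no cancellation, so its multiplicity $m_1\le\min\{m,n\}$ counts the arcs through a point, and these arcs all have tangent $\nu^\perp$ almost everywhere.

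Fix $\delta>0$. For $|T_1|$-a.e. $y$ and all small $r$, differentiation gives the following, with $m_1$ and $\nu$ evaluated at $y$.

- On each arc through $y$, the subarc of length $2r$ centered at $y$ has its endpoints within $\delta r$ of $y\pm r\nu^\perp$.
- The closed disc $K$ of radius $r$ about $y$ satisfies $|T_1|(K)\le(1+\delta)2rm_1$ and $2r\,c(m_1,\nu)\le(1+\delta)\mathcal C(T_1\llcorner K)$.

By Vitali's theorem, finitely many disjoint such discs carry all but $\delta$ of $|T_1|$. Replace each of the corresponding subarcs by the diameter from $y-r\nu^\perp$ to $y+r\nu^\perp$. Along each arc, connect consecutive diameters and the endpoints by segments.

The diameters cost at most $(1+\delta)\mathcal C(T_1)$. The replaced subarcs do not overlap along an arc and cover all but $O(\delta)$ of the total length. Hence the connecting segments have total length $O(\delta)$. Finally, join the endpoints on $\partial\Omega'$ to $\partial\Omega$. Since $\mathcal C$ is subadditive, the claim follows as $\delta\to0$ and $\Omega'\to\Omega$. ∎

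## 3 Estimates for real-valued data

For a $2\times2$ matrix or a matrix-valued measure $H$, put

$$\Phi(H):=\beta_1|H_{11}|+\beta_2|H_{22}|+\tfrac\gamma2|H_{12}+H_{21}|.$$

We use the standard theory of $BV$ functions and their truncations from [2].

### 3.1 The cost of fringes

Let $Q$ be an open axis-parallel square, and let $u_N\in C^2(\overline Q)$ satisfy

$$\int_Q\varepsilon^{-1}W(u_N)+\varepsilon\,\Phi(\nabla^2u_N)\,dy\le C.\tag{2}$$

**Lemma 3.1.** *We have $\varepsilon\nabla u_N\to0$ in $L^1_{\rm loc}(Q)$.*

*Proof.* Let $U:=\varepsilon u_N$ and fix $t>0$. Cut the horizontal lines of $Q$ into segments of length about $\sqrt\varepsilon$. The segments with $\int|\partial_1^2U|>t/2$ fill an area $O(\sqrt\varepsilon/t)$.

Suppose that another segment contains a point with $|\partial_1U|>t$. On it, $\partial_1U$ has constant sign and varies by at most a factor $2$, and $u_N$ runs through many periods. By substitution, the mean of $W(u_N)$ on the segment is at least $\overline W/4$. Such segments fill an area $O(\varepsilon)$. The same applies to $\partial_2U$, so $\nabla U\to0$ in measure.

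Let $\Pi_k$ be the $L^2$ projection onto functions that are affine in $y_k$. It is bounded on $L^1$, and $\|U-\Pi_kU\|_{L^1}\le C\|\partial_k^2U\|_{L^1}$. Hence

$$R:=U-\Pi_1\Pi_2U=(U-\Pi_1U)+\Pi_1(U-\Pi_2U)$$

is bounded in $L^1$, and so is $\Delta R=\Delta U$. Writing $R$ as a Newtonian potential plus a harmonic function shows that $\nabla R$ is bounded in $L^{3/2}_{\rm loc}$. The functions $\nabla\Pi_1\Pi_2U=\nabla U-\nabla R$ are locally bounded in measure and lie in a finite-dimensional space, so they are bounded. Thus $\nabla U$ is bounded in $L^{3/2}_{\rm loc}$, and the claim follows. ∎

**Proposition 3.2.** *Assume (2). Suppose that all weak\* limit points in $Q$ of $\varepsilon^{-1}W(u_N)\,dy$ and $\varepsilon\Phi(\nabla^2u_N)\,dy$ are bounded above by finite measures $\lambda^0$ and $\lambda^2$, respectively. Then a subsequence of $u_N/2\pi$ converges a.e. to a function $z$ that is identically $+\infty$, identically $-\infty$, or integer-valued.*

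*In the last case the truncations $z^{k,l}$ of $z$ to integer intervals $[k,l]$ satisfy $|Dz^{k,l}|\le C\sqrt{l-k}\,(\lambda^0+\lambda^2)$. On the union $\Gamma$ of their jump sets, the jump height $m$ of $z$ is finite $\mathcal H^1$-a.e., and*

$$t\lambda^0+t^{-1}\lambda^2\ge\sigma\sqrt m\,\psi(\nu)\,\mathcal H^1\llcorner\Gamma\qquad\text{for all }t>0.\tag{3}$$

*Proof.* The matrices

$$A_\pm:=\begin{pmatrix}\beta_1&\pm\gamma_*/2\\\pm\gamma_*/2&\beta_2\end{pmatrix}$$

are positive semidefinite. They satisfy $|A_\pm:H|\le\Phi(H)$ and $\psi(\nu)=\max_\pm|A_\pm^{1/2}\nu|$.

The function $G(s):=(2\pi\overline W)^{-1}\int_0^sW$ is a homeomorphism of $\mathbb R$ with $G(2\pi k)=k$. Its truncation $G_{k,l}$ to $[k,l]$ is $C^1$, and $g:=\frac2{l-k}(G_{k,l}-k)-1$ has values in $[-1,1]$. Let $A=A_\pm$ and $0\le\chi\in C_c^1(Q)$. Integration by parts and Lemma 3.1 give

$$\varepsilon\int\chi\,\Phi(\nabla^2u_N)\ge-\varepsilon\int\chi\,g(u_N)\,A:\nabla^2u_N=\frac{2\varepsilon}{l-k}\int\chi\,G_{k,l}'(u_N)\,|A^{1/2}\nabla u_N|^2+o(1).$$

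Since $W\ge2\pi\overline W\,G_{k,l}'$, the inequality of arithmetic and geometric means yields

$$\int\chi\Big(\frac t\varepsilon W(u_N)+\frac\varepsilon t\Phi(\nabla^2u_N)\Big)\ge\frac\sigma{\sqrt{l-k}}\int\chi\,\big|A^{1/2}\nabla G_{k,l}(u_N)\big|+o(1).$$

Hence each sequence $G_{k,l}(u_N)$ is bounded in $BV_{\rm loc}$. A diagonal subsequence of $u_N/2\pi$ therefore converges a.e. to some $z$. Because $W(u_N)\to0$ in $L^1$, its values lie in $\mathbb Z\cup\{\pm\infty\}$. By lower semicontinuity,

$$t\lambda^0+t^{-1}\lambda^2\ge\frac\sigma{\sqrt{l-k}}\,\big|A_\pm^{1/2}Dz^{k,l}\big|.\tag{4}$$

By the coarea formula, the perimeters in $Q$ of the sets $\{z\ge j\}$, $1\le j\le l$, sum to $O(\sqrt l)$. So they tend to zero along a subsequence, and $\{z=+\infty\}$ has perimeter zero. It is thus null or of full measure. The same holds for $\{z=-\infty\}$.

At $\mathcal H^1$-a.e. point of $\Gamma$, the function $z$ has one-sided limits $z^-<z^+$ in $\mathbb Z\cup\{\pm\infty\}$. On the part where $z^-\le k<l\le z^+$, (4) gives the lower bound $\sigma\sqrt{l-k}\,\psi(\nu)\mathcal H^1$. Taking the supremum over the countably many pairs $k<l$ proves that $m<\infty$ a.e. and that (3) holds. ∎

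### 3.2 The cost of point charges

To compare cancelling a vortex with keeping it, we need the constant $\kappa$. Let $B_r$ be the open disc of radius $r$ about the origin.

**Lemma 3.3.** *Let $0<\delta<1$.*

*i) There is a smooth $0$-homogeneous map $\vartheta:\mathbb R^2\setminus\{0\}\to\mathbb S^1$ of degree one with $\int_{\partial B_1}\Phi(\nabla^2\vartheta)\,d\mathcal H^1\le(1+\delta)\kappa$.*

*ii) There are $\Lambda\ge2$ and $\chi\in C_c^\infty(B_\Lambda)$ such that $2\pi\chi$ equals a constant $\ge(1-\delta)\kappa\log\Lambda$ on $B_1$, and*

$$|\langle\operatorname{curl}V,\chi\rangle|\le\Phi(DV)(B_\Lambda\setminus\overline{B_1})\qquad\text{for all }V\in BV(B_\Lambda;\mathbb R^2).$$

*Proof.* The substitution $y_k=\sqrt{\beta_k/\beta}\,\hat y_k$, $\hat V_k=\sqrt{\beta_k/\beta}\,V_k$ preserves area and curl and turns both $\beta_k$ into $\beta$. It distorts discs by a fixed factor, which does not affect coefficients of $\log\Lambda$ for large $\Lambda$. The integral in i) is such a coefficient, namely that of $\int_{B_\Lambda\setminus B_1}\Phi(\nabla^2\vartheta)$. So we may assume $\beta_1=\beta_2=\beta$. Put $s:=e^{-w}$, so that $\gamma s=\beta w$.

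i) Let $\vartheta$ depend only on the polar angle $t$, with derivative $\varrho(t)$. On $\partial B_1$ we have

$$\partial_1^2\vartheta=(\varrho\sin^2t)',\qquad\partial_2^2\vartheta=(\varrho\cos^2t)',\qquad\partial_1\partial_2\vartheta=-(\varrho\sin t\cos t)'.$$

Take

$$\varrho:=c_0\min\Big\{\frac1{\cos^2t},\frac1{\sin^2t},\frac s{|\sin t\cos t|}\Big\},\qquad c_0:=\frac\pi{4s(1+w)}.$$

The set $\{|y_1|,|y_2|\le1,\ |y_1y_2|\le s\}$ has area $4s(1+w)$, so $\int_0^{2\pi}\varrho=2\pi$. The three functions in parentheses have total variations $4c_0$, $4c_0$ and $8c_0s$. The integral in i) is therefore $8c_0(\beta+\gamma s)=\kappa$. It remains to mollify the Lipschitz function $\varrho$.

ii) Define

$$P(a,b):=\begin{cases}\log|b|+s|a|/|b|&\text{if }s|a|\le|b|,\\1+\log(s|a|)&\text{otherwise,}\end{cases}\qquad\xi(y):=\big(-y_2P(y_1,y_2),\ y_1P(y_2,y_1)\big).$$

Then $\xi=y^\perp\log|y|+\xi_0$, where $\xi_0$ is $1$-homogeneous and Lipschitz. Since $|b\,\partial_aP|\le s$ and $\partial_b(bP)=1+\log\max\{|b|,s|a|\}$, we have

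$$|\partial_1\xi_1|\le s,\qquad|\partial_2\xi_2|\le s,\qquad|\partial_1\xi_2+\partial_2\xi_1|\le w.\tag{5}$$

Let $l:=\log\Lambda$ be large. Choose a smooth $F$ with $0\le F'\le1$, $F'=0$ outside $[1,l-1]$, $F(l)=0$, $F(0)=-l+O(\sqrt l)$ and $|F''|+|F'''|=O(l^{-1/2})$. Below, $F$ and $F'$ are evaluated at $\log|y|$.

If $w>0$, put $\tilde\xi:=Fy^\perp+F'\xi_0$. Its symmetric gradient is $F'$ times that of $\xi$, up to $O(l^{-1/2})$.

If $w=0$, then (5) gives $\xi=(-\partial_1\phi,\partial_2\phi)$ with $\phi=y_1y_2\log|y|+\phi_0$, where $\phi_0$ is $2$-homogeneous and $C^{1,1}$. Put $\tilde\phi:=Fy_1y_2+F'\phi_0$ and $\tilde\xi:=(-\partial_1\tilde\phi,\partial_2\tilde\phi)$. Then $\partial_k^2\tilde\phi=F'\partial_k^2\phi+O(l^{-1/2})$, and the last expression in (5) vanishes exactly.

In both cases, divide $\tilde\xi$ by $1+O(l^{-1/2})$ and mollify with an even kernel supported in $B_1$. We obtain a field $\zeta\in C_c^\infty(B_\Lambda;\mathbb R^2)$ that satisfies (5) and equals $-(1-o(1))\,l\,y^\perp$ near $\overline{B_1}$. Integration by parts gives

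$$\tfrac12\langle\operatorname{curl}V,\operatorname{curl}\zeta\rangle=\int\tfrac12(\partial_1\zeta_2+\partial_2\zeta_1)(\partial_1V_2+\partial_2V_1)-\partial_2\zeta_2\,\partial_1V_1-\partial_1\zeta_1\,\partial_2V_2.$$

The coefficients on the right vanish on $\overline{B_1}$. Since $\beta e^ws=\beta$ and $\beta e^ww=\gamma$, the function $\chi:=-\frac12\beta e^w\operatorname{curl}\zeta$ has the required properties. ∎

Next we sum this estimate over annuli.

**Lemma 3.4.** *Let $V\in BV(\Omega;\mathbb R^2)$, and let $\rho$ be a charge distribution with $\|\operatorname{curl}V-2\pi\rho\|_\flat\le r$. Let $K$ be a set of $k$ atoms of $\rho$ with total charge $d$. Assume that its distance from the other atoms and from $\partial\Omega$ is at least $2R$, where $R>r>0$. Then, for $0<\delta<1$,*

$$\Phi(DV)\big(\{\operatorname{dist}(\cdot,K)<R\}\big)\ge|d|\big((1-\delta)\kappa\log(R/r)-C_\delta k^2\big).$$

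*Proof.* Assume $d\ne0$ and take $\Lambda,\chi$ from Lemma 3.3. Put $r_i:=r\Lambda^i$ and consider the indices $i\ge0$ with $r_{i+1}\le R$. Discard $i$ if some distance between two points of $K$ lies in $[r_i/2,2r_{i+1}]$. This removes at most $Ck^2$ indices.

For a remaining $i$, having distance less than $r_i/2$ is an equivalence relation on $K$. In each class let $a$ be the first point in a fixed ordering of $K$, and take the annulus $r_i<|y-a|<r_{i+1}$. These annuli are pairwise disjoint:

- For equal $i$, the centers are more than $2r_{i+1}$ apart.
- If both $i$ and $i+1$ remain, they have the same classes and centers.
- For $i'\ge i+2$, each annulus of level $i$ lies in the hole of an annulus of level $i'$.

Test $\operatorname{curl}V$ with $\chi((\cdot-a)/r_i)$. If the class has charge $d_a$, its annulus carries at least $(1-\delta)\kappa|d_a|\log\Lambda-C_\delta\Lambda^{-i}$. On each level $\sum_a|d_a|\ge|d|$, so summation proves the claim. ∎

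## 4 Convergence

### 4.1 Averaging the noise

We first replace $J_N$ by the deterministic functional

$$E_N(x):=\frac{h^2}\varepsilon\sum W(x-f)+h\,\mathrm{TV}_1(x)+\varepsilon\,\mathrm{TV}_2(x).$$

**Lemma 4.1.** *Almost surely,*

$$\sup_{\mathrm{TV}_2(x)\le L^3}\Big|\frac{h^2}\varepsilon\Big(J_N(x)-\frac12\sum\|\eta\|^2\Big)-E_N(x)\Big|\to0.$$

*Proof.* The difference equals $h^2Z(x)/\varepsilon$, where

$$Z(x):=\sum\big(\tfrac12\|x-f-\eta\|^2-\tfrac12\|\eta\|^2-W(x-f)\big).$$

The summands are independent, bounded, centered, and uniformly Lipschitz in $x_{i,j}$.

Cut the rows into $O(N^{3/2})$ blocks of at most $\sqrt N$ pixels. On each block, replace $x$ by the arithmetic progression in $\mathbb S^1$ with the same first two values. This changes $Z$ by at most $CN\sum\|D_1^2x\|\le CNL^3$. Rounding these two values to multiples of $2\pi/N^2$ changes $Z$ by a further $O(\sqrt N)$.

At most $\exp(CN^{3/2}L)$ images arise in this way. For each of them, Hoeffding's inequality bounds the probability of $|Z|>N^{15/8}$ by $2\exp(-N^{7/4}/C)$. By the Borel–Cantelli lemma, the supremum is almost surely $O(N^{-1/8}L)$. ∎

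### 4.2 Unwrapping

In this subsection, $x=x_N$ is any sequence with $E_N(x_N)\le C$. In particular $\mathrm{TV}_2(x)\le CL$. Cyclic second differences do not see slopes near $\pm\pi$, which can produce many residues. The data term limits their number.

**Lemma 4.2.** *We have $\sum|v|\le CNL^3$, and $|v|\ge\pi/2$ on at most $CL^3$ edges. Consequently $|\mu(x)|(\Omega)\le CL^3$.*

*Proof.* By symmetry it suffices to treat $v_1$. Let $a:=(D_1^2x)_{2\pi}$, $b:=(D_2^2x)_{2\pi}$ and $r_j:=\sum_i|a_{i,j}|$. We have $\sum|a|+\sum|b|\le CL$.

1\. There is a strip of $K\ge N/(CL)$ consecutive columns on which $|a|,|b|<\pi/4$. There $D_2^2a-D_1^2b$ lies in $2\pi\mathbb Z$ and has modulus less than $2\pi$, so it vanishes. Lift $x$ to real values $\theta$ on the first two columns of the strip such that $D_2^2\theta=b$. Continue the lifting along the rows by $D_1^2\theta=a$. Then $D_1^2(D_2^2\theta-b)=0$, so $D_2^2\theta=b$ on the whole strip.

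Choose columns $i_1$ and $i_2$ in the first and last third of the strip with $\sum_j|b_{i,j}|\le CL/K$. The mean slopes $q_j:=(\theta_{i_2,j}-\theta_{i_1,j})/(i_2-i_1)$ have second differences of total size at most $CL/K^2$. Hence they differ from an affine sequence $A_j$ by at most $CNL/K^2$. It follows that

$$\|v_1(i,j)-A_j\|\le2r_j+CL^3/N\qquad\text{for all }i,j.\tag{6}$$

2\. Fix an interval $I$ such that $\overline I\times[0,1]$ avoids $S_f$, and put $u:=x-f$. All but $o(N)$ rows have $r_j\le L^3/N$. On these rows, $\|D_1u-A_j\|\le\tau:=CL^3/N$ over $I$.

Suppose that such a row has $\|A_j\|\ge2\tau$. Then $k:=\lceil1/\|A_j\|\rceil=o(N)$ satisfies $1\le k\|A_j\|\le\pi$. Therefore, over $I$,

$$\|u_{i+k,j}-u_{i,j}\|\ge k\|A_j\|-k\tau\ge\tfrac12.$$

So the row contributes at least $N/C$ to $\sum W(u)=o(N^2)$. We conclude that $\|A_j\|<2\tau$ for all but $o(N)$ rows.

For any $j$ there is a $k$ such that both $j+k$ and $j+2k$ are among these rows. Since $A_j=2A_{j+k}-A_{j+2k}$, we get $\|A_j\|\le6\tau$. By (6),

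$$\max_i|v_1(i,j)|\le2r_j+CL^3/N,$$

which proves the first claim.

3\. By the last estimate, only $n\le CL$ rows contain an edge with $|v_1|\ge\pi/12$. If $|v_1(i,j)|\ge\pi/2$, choose $0<|k|\le2n+1$ such that the rows $j+k$ and $j+2k$ contain no such edge. Then

$$\frac\pi4\le\|v_1(i,j)-2v_1(i,j+k)+v_1(i,j+2k)\|\le|k|\sum_{|j'-j|\le2|k|}\big(|b_{i,j'}|+|b_{i+1,j'}|\big).$$

Summing over these edges bounds their number by $C(n+1)^2\sum|b|\le CL^3$. Finally, a cell whose four edges have $|v|<\pi/2$ has no residue. ∎

For a function $e$ on the edges we define a vector field $\mathcal Ie$ on $\Omega$. In each cell, its first component interpolates linearly between the values of $e/h$ on the two horizontal edges. Its second component does the same for the vertical edges. Then $\|\mathcal Ie\|_{L^1}\le h\sum|e|$, and the distributional curl of $\mathcal Ie$ equals $h^{-2}(D_1e_2-D_2e_1)$ on each cell.

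Put $V_N:=\mathcal I(\arcsin\sin v)$. The function $\arcsin\sin$ is $2\pi$-periodic, $1$-Lipschitz, and the identity on $[-\pi/2,\pi/2]$. Hence

$$\Phi(DV_N)(\Omega)\le\mathrm{TV}_2(x),\qquad\int_\Omega|V_N|_\alpha\le h\,\mathrm{TV}_1(x),$$

and Lemma 4.2 gives

$$\|V_N\|_{L^1}\le CL^3,\qquad\|V_N-\mathcal Iv\|_{L^1}+\|\operatorname{curl}V_N-2\pi\mu(x)\|_\flat\le ChL^3.\tag{7}$$

The three measures

$$\lambda_N^0:=\frac{h^2}\varepsilon\sum W(x-f)\,\delta_{h(i,j)},\qquad\lambda_N^1:=|V_N|_\alpha\,dy,\qquad\lambda_N^2:=\varepsilon\,\Phi(DV_N)$$

together have mass at most $E_N(x_N)$. We pass to a subsequence along which they converge weakly\* on $\overline\Omega$ to $\lambda^0,\lambda^1,\lambda^2$.

**Proposition 4.3.** *i) Let $0<\delta<1$. There is an edge function $\tilde v\equiv v\pmod{2\pi}$ whose residues $\rho_N$ satisfy $|\rho_N|(\Omega)\le C_\delta$ and*

$$\|\mathcal I\tilde v-V_N\|_{L^1}+\|\operatorname{curl}V_N-2\pi\rho_N\|_\flat\le N^{-1+\delta}.$$

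*ii) Along a subsequence, $\mu(x_N)$ converges in the flat norm to a charge distribution $\mu$, and $\lambda^2\ge p\kappa|\mu|$. In particular $\mu=0$ if $p=\infty$.*

*Proof.* i) Put $R_t:=N^{-1+t\delta/11}$ and $\rho^0:=\mu(x)$. For $t=1,\dots,10$, link the atoms of $\rho^{t-1}$ whose distance is less than $2R_t$. If a connected component comes within $2R_t$ of $\partial\Omega$, move its charges to $\partial\Omega$ and delete them. Otherwise move them to one point of the component. Call the result $\rho^t$, and let $n_t$ be its number of atoms.

Each charge moves by at most $CL^3R_t$. By (7), $\|\operatorname{curl}V_N-2\pi\rho^t\|_\flat\le CL^6R_t$ for $t=0,\dots,10$.

Apply Lemma 3.4 with $r=CL^6R_{t-1}$ and $R=R_t$ to a retained component with at most $L^{1/3}$ atoms and charge $d$. Its $R_t$-neighborhood carries at least $|d|L/C_\delta$ of $\Phi(DV_N)$. These neighborhoods are disjoint, so the absolute charges of such components sum to at most $C_\delta$. There are at most $n_{t-1}L^{-1/3}$ other components. Hence

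$$n_t\le C_\delta+n_{t-1}L^{-1/3}.$$

Since $n_0\le CL^3$, we get $n_9\le C_\delta$. In the tenth step all components therefore have at most $L^{1/3}$ atoms, and $\rho_N:=\rho^{10}$ has mass at most $C_\delta$.

Moving a unit charge across an edge amounts to changing $v$ there by $\pm2\pi$. We realize all moves along shortest paths of cells and obtain $\tilde v$. The paths have total length at most $CL^6R_{10}=o(N^{-1+\delta})$, which proves i).

ii) Along a subsequence, the atoms of $\rho_N$ have constant charges and converge in $\overline\Omega$. By i) and (7), $\rho_N$ and $\mu(x_N)$ then have the same flat limit $\mu$. Apply Lemma 3.4 to the atoms that tend to an atom $a$ of $\mu$, with $r=N^{-1+\delta}$ and a small fixed $R$. This gives

$$\lambda^2(a+\overline{B_{2R}})\ge(1-\delta)^2p\kappa\,|\mu(\{a\})|.$$

Let $R\to0$. Repeating the argument for smaller $\delta$ along further subsequences changes neither $\mu$ nor $\lambda^2$, so we may also let $\delta\to0$. ∎

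### 4.3 Limit of the minimizers

Let $c_f:=\int_\Omega|\nabla f|_\alpha\,dy$. We now extract the network from a sequence of bounded energy.

**Proposition 4.4.** *In the situation of Proposition 4.3 ii), put $\rho:=\mu_f-\mu$ and $n:=|\rho|(\Omega)$. There is a countably rectifiable set $\Gamma\subset\Omega$, with unit normal $\nu$ and positive integer multiplicity $m$, such that:*

*i) inequality (3) holds, and $\lambda^1(\overline\Omega)\ge c_f+2\pi\int_\Gamma m|\nu|_\alpha\,d\mathcal H^1$;*

*ii) $B(\rho)\le\int_\Gamma c(\min\{m,n\},\nu)\,d\mathcal H^1$;*

*iii) if $m$ is bounded, then $T:=m\nu^\perp\mathcal H^1\llcorner\Gamma$ is a network with $\operatorname{div}T=\rho$.*

*Proof.* 1. Take $\delta=1/8$ in Proposition 4.3. Let the finite set $S$ consist of $S_f$ and the limits in $\Omega$ of the atoms of $\rho_N$. Away from the cells carrying $\rho_N$, the field $\mathcal I\tilde v$ is locally the gradient of the bilinear interpolant $\theta_N$ of a lifting of $x$. Let $\varphi$ be a standard mollifier of radius $\sqrt h$, and set

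$$u_N:=\theta_N*\varphi-f,$$

where $f$ is also lifted. For large $N$, this defines $u_N$ on any given compact part of the universal cover of $\Omega\setminus S$. Continuation counterclockwise around $a\in S$ adds $-2\pi\rho(\{a\})$ to it.

Let $Q\Subset\Omega\setminus S$ be a square. By (7) and Proposition 4.3, the following estimates hold in $L^1(Q)$:

- $\theta_N*\varphi$ differs from the piecewise constant interpolant of the lifted pixel values by $O(\sqrt h\,L^3)=o(\varepsilon)$.
- $\nabla(\theta_N*\varphi)$ differs from $V_N*\varphi$ by $O(h^{7/8})$.
- $\nabla^2(\theta_N*\varphi)$ differs from $DV_N*\varphi$ by $O(h^{3/8})$.

Since $W$ is Lipschitz, $\Phi$ is a seminorm and $f\in C^2(\overline Q)$, every branch of $u_N$ on $Q$ satisfies the hypotheses of Proposition 3.2.

2\. Add multiples of $2\pi$ so that a median of one branch of $u_N$ on one square lies in $[0,2\pi)$. A diagonal subsequence of $u_N/2\pi$ converges a.e. on the cover to a function $z$. It is integer-valued on the normalized square, and hence everywhere, by Proposition 3.2 and chains of overlapping squares. The branches of $z$ differ by integer constants. So they share a jump set $\Gamma$, a jump height $m$, and a normal $\nu$ pointing to the larger value. Inequality (3) follows.

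Next, $\theta_N*\varphi\to f+2\pi z$ a.e. on $Q$. Truncate at $\pm M$, use lower semicontinuity of the directional variations, and let $M\to\infty$. This gives

$$\lambda^1\ge|\nabla f|_\alpha\,dy+2\pi m|\nu|_\alpha\,\mathcal H^1\llcorner\Gamma$$

on every such $Q$, and proves i).

3\. Draw parallel cuts from the points of $S$ to $\partial\Omega$. For almost every direction they are disjoint. By Fubini's theorem in polar coordinates, we may also assume that $\mathcal H^1$-a.e. point on them is a density point of a level set of $z$.

The cut domain is simply connected. Fix a branch of $z$ on it, and let $z_M$ be its truncation to $[-M,M]$, $M\in\mathbb N$. By Proposition 3.2, the bounded function $z_M$ has finite variation off the cuts, so $z_M\in BV(\Omega;\mathbb Z)$.

Let $T_0$ be the sum of the cuts, where the cut leaving $a$ has the signed multiplicity $\rho(\{a\})$. Then

$$T_M:=T_0+(Dz_M)^\perp$$

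is a network with divergence $\rho$. Off the cuts it is carried by $\Gamma$, has direction $\nu^\perp$, and its multiplicity increases to $m$ as $M\to\infty$. On the cuts, the jump of the untruncated branch cancels $T_0$ exactly. Hence the multiplicity of $T_M$ there is at most $n$, and at almost every point it vanishes for large $M$.

Lemma 2.1 applied to $T_M$ and dominated convergence prove ii). Finally, $\mathcal H^1(\Gamma)<\infty$ by (3). If $m$ is bounded, then $T_M\to T$ in total variation, which proves iii). ∎

The matching construction uses linear ramps.

**Proposition 4.5.** *For every charge distribution $\mu$, with $\mu=0$ if $p=\infty$, there are images $x_N$ with $\|\mu(x_N)-\mu\|_\flat\to0$ and*

$$\limsup E_N(x_N)\le c_f+p\kappa|\mu|(\Omega)+B(\mu_f-\mu).$$

*Proof.* Fix $\delta>0$ and a polygonal network $T$ with divergence $\mu_f-\mu$. If $\gamma>2\beta$, then $\psi(\nu)=\sqrt{\beta_1}|\nu_1|+\sqrt{\beta_2}|\nu_2|$. In this case we replace each edge by a horizontal and a vertical one and drop parts on $\partial\Omega$, which does not increase the cost. So we may assume that $\psi(\nu)^2=\Phi(\nu\otimes\nu)$ on all edges, and that edges meet only at vertices. Let $S$ consist of the vertices, $S_f$ and the atoms of $\mu$.

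Locally off $S$ we have $T=(Dz)^\perp$ with an integer-valued $z$. Across an edge of multiplicity $m$, replace the jump of $2\pi z$ by $q(s/\varepsilon)$. Here $s$ is the signed distance to the edge, and $q$ is smooth and increases from $0$ to $2\pi m$ on a bounded interval. The cost per unit length is

$$\int W(q)+|\nu|_\alpha|q'|+\psi(\nu)^2|q''|.$$

For a linear ramp of width $b$ this equals

$$b\overline W+2\pi m|\nu|_\alpha+4\pi m\,\psi(\nu)^2/b,$$

which is $c(m,\nu)$ for $b=2\psi(\nu)\sqrt{\pi m/\overline W}$. Let $q$ be a mollification of this ramp with cost at most $(1+\delta)c(m,\nu)$.

For a large fixed $K$, the bands are disjoint outside the discs of radius $K\varepsilon$ about $S$. There we have defined a map $u$ modulo $2\pi$, and we put $X:=f+u$. On the annulus $K\varepsilon<|y-a|<2K\varepsilon$ about $a\in S\cap\Omega$, the map $X$ has degree $d=\mu(\{a\})$ and satisfies $|\nabla^kX|\le C\varepsilon^{-k}$ for $k=1,2$. With $\vartheta$ from Lemma 3.3, the map $X-d\vartheta(\cdot-a)$ thus has a bounded real lifting there. Cut this lifting off within the annulus, and set $X:=d\vartheta(\cdot-a)$ inside. At boundary vertices do the same with $d=0$.

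Let $x_N$ be the samples of $X$. The contributions to $E_N(x_N)$ are as follows.

- The bands contribute at most $(1+\delta)\mathcal C(T)+o(1)$, since sampling errors are $O(h\varepsilon^{-3})$.
- The phase $f$ contributes at most $c_f+o(1)+C\varepsilon\log(1/\varepsilon)$.
- The annuli contribute $O(\varepsilon)$.
- A disc contributes at most $(1+\delta)\kappa|d|\,\varepsilon L+O(\varepsilon)$. Indeed, $|\nabla^3\vartheta|\le C|y|^{-3}$, so the sampling errors in $\mathrm{TV}_2$ sum to $O(1)$.

The residues lie in boundedly many cells within distance $O(h)$ of the atoms of $\mu$, and have the correct total charges. A diagonal argument in $\delta$ and $T$ finishes the proof. ∎

We can now prove the main result.

**Theorem 4.6.** *Assume (A1)–(A4). Then problem (1) has a minimizer, and almost surely the following holds for every choice of global minimizers $\hat x_N$ of $J_N$.*

*i) The minimal values satisfy*

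$$\frac1{\varepsilon N^2}\Big(J_N(\hat x_N)-\frac12\sum\|\eta\|^2\Big)\to c_f+\min\mathcal G.$$

*ii) Every subsequence has a further subsequence for which there is a minimizer $(\mu,T)$ of (1), $T=m\nu^\perp\mathcal H^1\llcorner\Gamma$, such that $\|\mu(\hat x_N)-\mu\|_\flat\to0$ and*

$$\frac1{\varepsilon N^2}\sum W(\hat x_N-f)\,\delta_{h(i,j)}\ \overset{*}{\rightharpoonup}\ \frac\sigma2\sqrt m\,\psi(\nu)\,\mathcal H^1\llcorner\Gamma\qquad\text{on }\overline\Omega.$$

*For $p=\infty$ we have $\mu=0$, and $T$ is a network of least cost with divergence $\mu_f$.*

*Proof.* Comparison with a constant image gives $\mathrm{TV}_2(\hat x_N)\le C\varepsilon^{-2}\le CL^2$. The images in Proposition 4.5 have $\mathrm{TV}_2\le CL$. So Lemma 4.1 applies to both. By Lemma 2.1, $\inf\mathcal G$ is the infimum of $p\kappa|\mu|(\Omega)+B(\mu_f-\mu)$ over $\mu$. Hence, almost surely,

$$\limsup E_N(\hat x_N)\le c_f+\inf\mathcal G<\infty.$$

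Given any subsequence, apply Propositions 4.3 and 4.4, and put $\omega:=\sigma\sqrt m\,\psi(\nu)\mathcal H^1\llcorner\Gamma$. Since $\omega$ and $\mu$ are mutually singular,

$$\lambda^0+\lambda^2\ge p\kappa|\mu|+\omega.\tag{8}$$

Along the resulting subsequence we therefore have

$$\begin{aligned}\liminf E_N(\hat x_N)&\ge(\lambda^0+\lambda^1+\lambda^2)(\overline\Omega)\\&\ge c_f+p\kappa|\mu|(\Omega)+\int_\Gamma c(m,\nu)\,d\mathcal H^1\\&\ge c_f+p\kappa|\mu|(\Omega)+\int_\Gamma c(\min\{m,n\},\nu)\,d\mathcal H^1\ \ge\ c_f+\inf\mathcal G.\end{aligned}$$

Thus equality holds throughout, and also in (8). Since $c$ is strictly increasing in $m$, we get $m\le n$ a.e. By Proposition 4.4 iii), the pair $(\mu,T)$ is admissible, and so it minimizes (1). The subsequence was arbitrary, so i) follows from Lemma 4.1.

It remains to identify $\lambda^0$. Equality in (8) and $\lambda^2\ge p\kappa|\mu|$ give $\lambda^0=q\omega$ and $\lambda^2=p\kappa|\mu|+(1-q)\omega$, with a density $0\le q\le1$. By (3), $tq+(1-q)/t\ge1$ holds $\omega$-a.e. for all rational $t>0$. Hence $2\sqrt{q(1-q)}\ge1$, which forces $q=\frac12$. ∎

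## 5 Examples

Let $\alpha_1=\alpha_2=\gamma=0$ and $\beta_1=\beta_2=1$. Then $\psi$ is the Euclidean norm. The transport cost is thus isotropic, although the regularizer sees only rows and columns. With $d_0:=2p\kappa/\sigma=4\pi p/\sigma$, we have

$$\sigma^{-1}\mathcal G(\mu,T)=\frac{d_0}2|\mu|(\Omega)+\int_\Gamma\sqrt m\,d\mathcal H^1.$$

We assume that $\operatorname{dist}(S_f,\partial\Omega)$ exceeds the minimum of this expression. Then a minimizing $T$ is a sum of arcs from positive to negative atoms of $\mu_f$, with at most $|\mu_f(\{a\})|$ endpoints at $a$.

To see this, take the arcs from the proof of Lemma 2.1, and successively delete those with an endpoint in excess of the charge of $\mu_f$ there. Each deletion lowers $|\mu|$ by one at that endpoint and raises it by at most one at the other. The remaining arcs are too short to reach $\partial\Omega'$, so they form a competitor. By minimality they make up all of $T$.

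**Example 5.1 (A threshold for dipoles).** Let $\mu_f=\delta_a-\delta_b$. Keeping both vortices costs $d_0$, and joining them costs $|a-b|$. So the dipole survives if $|a-b|>d_0$. If $|a-b|<d_0$, it is cancelled, and the restoration error concentrates on the segment $[a,b]$.

**Example 5.2 (Branching and collective cancellation).** Let $\mu_f=\delta_a+\delta_{a'}-2\delta_b$, where, up to a translation, $a=(0,r)$, $a'=(0,-r)$ and $b=(D,0)$ with $D>r>0$. Using no arc costs $2d_0$, and using one costs at least $d_0+\sqrt{D^2+r^2}$.

For two arcs, consider the orthonormal vectors $e=(1,-1)/\sqrt2$ and $e'=(1,1)/\sqrt2$. Integrate $e$ along the arc from $a$, and $e'$ along the arc from $a'$. Since $|e+e'|=\sqrt2$, we obtain

$$\int_\Gamma\sqrt m\,d\mathcal H^1\ge e\cdot(b-a)+e'\cdot(b-a')=\sqrt2\,(D+r).$$

Equality requires the tangents $e$ and $e'$ where the arcs are apart, and $(1,0)$ where they coincide. This singles out the Y-shaped network with junction $(r,0)$. It is the unique minimizer whenever $d_0>(D+r)/\sqrt2$, and the error of $\hat x_N$ then concentrates on it. In the nonempty range

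$$\frac{D+r}{\sqrt2}<d_0<\sqrt{D^2+r^2},$$

each of the dipoles $\delta_a-\delta_b$ and $\delta_{a'}-\delta_b$ would survive on its own, but together they are both erased.

## 6 Conclusions

Under (A1)–(A4), second order cyclic denoising acts on phase singularities by solving the branched transport problem (1). This determines which residues survive in the limit, and the location and leading order size of the restoration error. The noise level enters the limit problem only through $\sigma$. Because the transport cost is concave, the fate of a dipole can depend on its neighbors.

The theorem concerns global minimizers, and does not say that the cyclic proximal point algorithm of [7] finds them. It requires much larger parameters than those used in the experiments there. Moreover, flat convergence does not exclude microscopic dipoles. Fixed regularization parameters and phases with jump discontinuities are not treated here.
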